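# Must Certification Cost as Much as Estimation? Near-Optimal Certificates for Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a prediction by estimating a class probability. With Gaussian noise of scale $\sigma$, certifying the $\ell_2$ radius $R\sigma$ whenever the infinite-sample radius is at least $(R+\varepsilon)\sigma$ takes about $1/(q\varepsilon^2)$ votes, where $q=\Phi(-R)$. We show that certification is cheaper than this estimate. For $R$ bounded away from zero and any black-box classifier on $\mathbb R^d$, we obtain the same pointwise guarantee, with error probability $\alpha$, from
$$O\big(\log(1/\alpha)/q\big)+\tilde O\big(\min\{\varepsilon^{-2},\,d+\varepsilon^{-1}\}\big)$$
forward passes. No adaptive black-box method improves the second term by more than a polylogarithmic factor. None improves the first by more than a constant once $d\gtrsim R^5\log(1/\alpha)$.

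We also determine the cost of a marginal guarantee. Fix $R$, and suppose that the infinite-sample radii of the data do not concentrate at $R$. Keeping both false approvals and missed certificates below a small rate $\alpha$ then costs $\min\{1/\alpha,\sqrt d\}$ passes per clean input on average, in the worst case over such data and up to powers of $\log(1/\alpha)$. Our logarithmic factors are large, and the results are theoretical.

## 1 Introduction

A robustness certificate tells us that no small perturbation can change a prediction. Randomized smoothing (Cohen et al., 2019) provides one for any model, but it needs thousands of forward passes per input. Zargarbashi et al. (2026) ask whether this expense is justified. Their proxy certificate, ProxC, decides with one pass. In exchange, it controls false approvals only on average over the data, and it rejects some inputs that smoothing would certify. Recovering those inputs requires a fallback to Monte Carlo sampling.

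This leaves open how many passes are needed to keep the certificates of smoothing, under either kind of guarantee. If certification is viewed as estimating the bias of a coin, the answer is classical, and sequential tests essentially attain it (Voráček, 2024).

A certificate, however, does not have to estimate this bias. It has to reject vulnerable inputs, and these have structure. If a vulnerable input has a class probability close to the certification threshold, the classifier nearly attains equality in the Neyman–Pearson lemma, so it is close to a halfspace. Near a halfspace, probabilities can be bounded far more cheaply than by counting votes.

We turn this observation into the **Ref**utation **C**ertificate (RefC). It tries to show that too much noise mass is misclassified, and it approves when this attempt fails. We prove that the attempt succeeds with high probability on every vulnerable input, without any assumption on the classifier.

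**Table 1.** Forward passes per input, up to polylogarithmic factors in $1/q$, $1/\varepsilon$ and $1/\alpha$. The first row assumes $R\ge R_0>0$, and its lower bound $1/q$ needs $d\ge CR^5\ln(1/\alpha)$. The second row assumes fixed $R$, small $\alpha$ and regular data (Section 2).

| Guarantee and cost | Counting votes | RefC | Lower bound for all methods |
|---|---|---|---|
| Pointwise, worst case | $1/(q\varepsilon^2)$ | $1/q+\min\{\varepsilon^{-2},d+\varepsilon^{-1}\}$ | matches RefC |
| Marginal, average | $1/\alpha$ | $\min\{1/\alpha,\sqrt d\}$ | matches RefC |

Table 1 has three consequences.

1. The costs of a large radius and of a fine tolerance add rather than multiply. At $\varepsilon=\sqrt q$, this is a quadratic saving in every dimension.
2. Once the budget $N$ exceeds $d+1/q$ by polylogarithmic factors, the lost radius is $\tilde O(1/N)$, below the Monte Carlo rate $1/\sqrt N$.
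3. For a method that must keep nearly all the certificates of smoothing, relaxing to a marginal guarantee saves at most a polylogarithmic factor in the worst case.

We discuss earlier work in Appendix C.

## 2 Background

**Problem setup.** Let $f$ be a measurable classifier on $\mathbb R^d$ with finitely many labels. A forward pass returns $f(z)$ at a point of our choice. For $Z\sim\gamma=\mathcal N(0,I_d)$, let
$$p_y(x)=\Pr[f(x+\sigma Z)=y],\qquad g(x)=\arg\max_y p_y(x).$$
The threat model is the closed $\ell_2$ ball of radius $R\sigma$. The adversary does not see the certifier's fresh randomness. We rescale so that $\sigma=1$, write $|\cdot|$ for the Euclidean norm, and write $\Phi,\varphi$ for the standard normal distribution function and density.

**Robustness certificate.** An input $x$ with a candidate label $y$ is *vulnerable* if $p_y(x+\delta)\le1/2$ for some $|\delta|\le R$. Otherwise $g=y$ on the whole ball. The infinite-sample smoothing radius is $\rho_y(x)=\Phi^{-1}(p_y(x))$, and we set $\rho(x)=\max_y\rho_y(x)$.

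An *$(R,\varepsilon,\alpha)$-certifier* is a randomized adaptive algorithm that, for every $f,x,y$,

- approves with probability at most $\alpha$ if $(x,y)$ is vulnerable;
- approves with probability at least $1-\alpha$ if $\rho_y(x)\ge R+\varepsilon$.

The usual certifier *counts votes*: it uses only the labels of independent noisy copies of $x$. For halfspaces at distances $R$ and $R+\varepsilon$, one vote has Kullback–Leibler divergence $O(q(R+1)^2\varepsilon^2)$. Counting votes therefore needs $\Omega(1/(q(R+1)^2\varepsilon^2))$ passes.

**Marginal objective.** Fix $\kappa\ge1$. A classifier and a clean data distribution $\mathcal D$ are *$\kappa$-regular* if
$$\Pr_{x\sim\mathcal D}[\,|\rho(x)-R|\le t\,]\le\kappa t\qquad\text{for all }t\ge\alpha/(2\kappa).$$
This holds, for example, if $\rho(x)$ has density at most $\kappa/2$. A *level-$\alpha$ marginal certifier* approves a label or abstains. On every $\kappa$-regular instance it must satisfy
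$$\mathbb E_{x}\sup_{|\tilde x-x|\le R}\Pr[\text{it approves a label other than }g(x)\text{ at }\tilde x]\le\alpha,$$
$$\Pr[\rho(x)>R\text{ and it does not approve }g(x)\text{ at }x]\le\alpha .$$
The first condition is the false-approval guarantee of Zargarbashi et al. (2026). The second asks it to keep the certificates of smoothing. It may first calibrate with any fixed finite budget of unlabeled samples and passes, which we do not charge. Its cost is the expected number of passes on a clean test input.

**Notation.** Throughout, $R\ge R_0>0$, $0<\varepsilon\le1$ and $0<\alpha\le1/4$. The positive constants $c,C$ may change between lines and depend only on $R_0$. In the marginal results they may also depend on $R$ and $\kappa$. Set
$$L=\big\lceil C_0\big(R^2+\ln\tfrac1{\varepsilon\alpha}\big)\big\rceil .$$
We choose $C_0$ last and sufficiently large. In particular, $L$ exceeds every other constant, and $e^{-L/10}\le\varepsilon^2\alpha\,\varphi(R)L^{-100}$.

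For a fixed $(x,y)$, let
$$A=\{z:f(x+z)\ne y\},\qquad q=\Phi(-R),\qquad \Delta=\frac{\gamma(A)-q}{\varphi(R)} .$$
One pass tests membership in $A$, and we call a sampled point in $A$ a *hit*. We use the Mills bounds $t\le\varphi(t)/\Phi(-t)\le t+1$ for $t\ge0$. Since $\varphi\ge\varphi(R)/e$ on $[R,R+\varepsilon/(R+1)]$,
$$\rho_y(x)\ge R+\varepsilon\quad\Longrightarrow\quad\Delta\le-\varepsilon/L.\tag{1}$$

## 3 RefC: Refutation Certificate

We construct random variables whose means are at most $\Delta$ for every classifier. By (1), these means are negative on the inputs that we must approve. On vulnerable inputs near the threshold, we show that the means are essentially nonnegative and cheap to estimate.

### 3.1 Neyman–Pearson with a Remainder

Suppose the input is vulnerable. Write a witness as $\delta=R'u$, with $|u|=1$ and $0\le R'\le R$. Define
$$s(z)=\langle z,u\rangle-R',\quad H=\{s\ge0\},\quad \nu=\mathcal N(\delta,I_d),\quad \ell=e^{R's},\quad\psi=\min\{1,2\ell\}.$$
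Then $\nu(A)\ge1/2=\nu(H)$ and $\ell\,d\gamma=e^{-R'^2/2}d\nu$. The *deficit*
$$D=(R-R')+\int_{A\triangle H}\min\{1,R'|s|\}\,d\nu$$
measures how far $A$ is from a halfspace at distance $R$.

**Proposition 1.** *Every vulnerable input satisfies $\int_A\psi\,d\gamma\ge q+\varphi(R)D$. In particular, $0\le D\le\Delta$.*

*Proof.* Vulnerability gives $\int(1_A-1_H)\ell\,d\gamma\ge0$. Both $1_A-1_H$ and $\psi-\ell$ are nonpositive on $H$ and nonnegative outside it. Since $\psi=1$ on $H$,
$$\int_A\psi\,d\gamma-\Phi(-R')\ge\int(1_A-1_H)(\psi-\ell)\,d\gamma=e^{-R'^2/2}\int_{A\triangle H}\big|\min\{e^{-R's},2\}-1\big|\,d\nu .$$
The last integrand is at least $\frac12\min\{1,R'|s|\}$. Also $e^{-R'^2/2}\ge2\varphi(R)$ and $\Phi(-R')\ge q+(R-R')\varphi(R)$. ∎

Fix a sufficiently small constant $\eta>0$. We call a vulnerable input *critical* if $\gamma(A)\le(1+\eta)q$. Counting $O(\ln(1/\alpha)/q)$ votes rejects all other vulnerable inputs. For a critical input, Proposition 1 gives
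$$D\le\eta/R,\qquad R'\ge R/2,\qquad e^{-R'^2/2}\le C\varphi(R),\qquad \beta:=\nu(A\triangle H)\le C\sqrt{D/R}.\tag{2}$$
For the last bound, splitting at $|s|=t/R'$ gives $\beta\le t/R'+D/t$ for $0<t\le1$. We then optimize over $t$.

### 3.2 Adding the Costs Instead of Multiplying Them

Hits are rare, but two of them are enough to make further hits common. Given a pair $z_1,z_2$, define
$$E=\Big\{\xi:\frac{z_1+z_2}2+\frac{\xi}{\sqrt2}\in A\Big\},\qquad b=\int_E\xi\,d\gamma(\xi).$$

**Proposition 2.** *For a critical input, two independent draws from $\gamma(\cdot\mid A)$ form a* good pair *with probability at least $c$. This means that $|b|\ge c$ and*
$$\Big|\frac b{|b|}-u\Big|\le C\min\Big\{D^{1/4},\frac{\sqrt{\ln L}}R\Big\}.\tag{3}$$

The remaining proofs are in Appendix B. Estimating the vector $b$ would cost about $d$ passes. Its inner product with one Gaussian vector, however, can be estimated to accuracy $L^{-8}$ with $L^C$ passes (Lemma 1). This is enough to sample in its direction.

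Let $m=L^4$ and $K=L^{C_1}$, for a large constant $C_1$.

1. Draw $g_1,\dots,g_m\sim\gamma$ and estimate each $\langle b,g_i\rangle$. Normalize the vector of estimates to a unit vector $\omega\in\mathbb R^m$. Here and below, we normalize the zero vector arbitrarily.
2. Draw independent signs with $\Pr[\chi_i=\pm1]\propto e^{\pm R\omega_i}$. Their likelihood ratio against uniform signs is $\Lambda=e^{R\langle\omega,\chi\rangle}/\prod_i\cosh(R\omega_i)$.
3. Query $z=m^{-1/2}\sum_i\chi_ig_i$, and return
$$Y=\frac{1_A(z)\min\{\Lambda^{-1},\,2Ke^{-R^2/2}\}-q}{\varphi(R)}.$$

**Proposition 3.** *For every classifier and every pair, a copy of $Y$ costs at most $L^C$ passes, $|Y|\le L^C$, and $\mathbb EY\le\Delta$. For a critical input and a good pair, $\mathbb EY\ge D/2-e^{-L/4}$.*

After the initial search for hits, $L^C\varepsilon^{-2}$ passes therefore separate the two cases. This cost contains neither $1/q$ nor $d$.

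### 3.3 Below the Monte Carlo Rate

If we can afford to learn the direction, we can subtract a halfspace and estimate only the difference. For a unit vector $v$, write
$$s_v(z)=\langle z,v\rangle-R,\qquad \psi_{v,K}=\min\{1,Ke^{Rs_v}\}.$$
For a scale $\theta$, set
$$\varpi(t)=\min\{e^{-Rt},4\}e^{-t^2/2},\qquad k(t)=\theta+\min\{1,|t|\},\qquad M=\int\frac{\varpi(t)}{k(t)}\,dt .$$
Draw $t$ with density $\varpi/(Mk)$, and an independent standard Gaussian $z_\perp$ in $v^\perp$. One pass at $z=(R+t)v+z_\perp$ gives
$$U=Mk(t)\big(1_A(z)-1\{t\ge0\}\big),\qquad W=Uz_\perp .$$

**Proposition 4.** *Let $\min\{L^{-8},\varepsilon/4\}\le\theta^2\le L^{-8}$. For every classifier and every $v$, we have $|U|\le CL$ and*
$$\mathbb EU=\Delta-\Gamma_v,\qquad\Gamma_v:=\frac1{\varphi(R)}\int_A(1-\psi_{v,4})\,d\gamma\ge0.$$
*Suppose also that the input is critical and*
$$|u-v|\le\theta,\qquad D\le\theta^2/L^3.\tag{4}$$
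*Then*
$$\mathbb EU\ge D-e^{-L},\qquad \mathbb EU^2\le L^4\theta^2,\qquad |v+\mathbb EW-u|\le\theta/8,\qquad \mathbb E|W|^2\le2dL^5\theta^2 .$$

Under (4), $L^C/\theta^2$ copies of $U$ either reject the input or show that $D$ is smaller still. A further $dL^C$ copies of $W$ halve the error in the direction, so (4) holds again at scale $\theta/2$. A large second moment contradicts (4), and it therefore justifies approval.

### 3.4 RefC: The Framework

RefC first counts votes and collects hits. It then applies the test of Section 3.2 or Section 3.3 to each pair of hits. Appendix A gives the pseudocode.

**Theorem 1.** *For all $d\ge1$, $R\ge R_0$, $\varepsilon\in(0,1]$ and $\alpha\in(0,1/4]$, RefC is an $(R,\varepsilon,\alpha)$-certifier. On every execution, its number of passes is at most*
$$\frac{C\ln(1/\alpha)}{\Phi(-R)}+L^C\min\{\varepsilon^{-2},\,d+\varepsilon^{-1}\}.$$

On regular data, few inputs are close enough to the threshold to need these tests.

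**Theorem 2.** *Fix $R>0$ and $\kappa\ge1$. There is a level-$\alpha$ marginal certifier whose cost on every $\kappa$-regular instance is at most*
$$C\ln^C(1/\alpha)\cdot\min\{1/\alpha,\sqrt d\}.$$
*This includes the cost of the label. The certifier uses no calibration data, and its false-approval probability is at most $\alpha$ for every classifier and every individual input.*

**Fundamental limitations.** Our results concern Gaussian noise, a prescribed $\ell_2$ radius with $R$ bounded away from zero, and exact real arithmetic. The powers of $L$ are large, and we claim no speedup at current practical budgets. Theorem 2 bounds the average cost on clean inputs. An adversary can raise the cost towards the worst case of Theorem 1.

## 4 Lower Bounds

The following bounds allow arbitrary adaptive queries anywhere in $\mathbb R^d$.

**Theorem 3.** *Let $R\ge R_0$, $\varepsilon\in(0,1]$ and $\alpha\in(0,1/4]$. If an $(R,\varepsilon,\alpha)$-certifier always uses at most $N$ passes, then*
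$$N\ge\frac cR\min\{\varepsilon^{-2},\,d+\varepsilon^{-1}\}.$$
*If $d\ge CR^5\ln(1/\alpha)$, then also $N\ge c\ln(1/\alpha)/\Phi(-R)$.*

**Theorem 4.** *Fix $R>0$ and $\kappa\ge\max\{1,4/R\}$, and let $\alpha\le\alpha_0(R,\kappa)$. Every level-$\alpha$ marginal certifier, whatever its finite calibration budget, has cost at least $c\min\{1/\alpha,\sqrt d\}$ on some $\kappa$-regular instance. If it only counts votes at test time, the bound is $c/\alpha$.*

Theorem 4 is consistent with the single pass of standalone ProxC, which does not promise to keep all but an $\alpha$ fraction of the certificates.

## 5 Conclusion

Certifying the radius of Gaussian smoothing is cheaper than estimating it by votes. The inputs on which an inaccurate estimate would cause a false approval are close to halfspaces, and this makes them easier to reject. Under the stated assumptions, our bounds determine the pointwise and marginal costs up to polylogarithmic factors. Reducing these factors and treating other noise distributions remain open.

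## A Algorithms

To *estimate $\mathbb EY$ within $t$*, we average $\lceil L^C/t^2\rceil$ independent copies. By Hoeffding's inequality, this fails with probability at most $e^{-L}$.

**Algorithm 1: RefC.**

1. Draw $n=\lceil C\ln(1/\alpha)/q\rceil$ points from $\gamma$. Abstain if there are more than $(1+\eta/2)qn$ hits.
2. Group the hits into disjoint consecutive pairs. On each pair, run Algorithm 2 if $d\ge\varepsilon^{-2}$, and Algorithm 3 otherwise.
3. Abstain if any test abstains. Otherwise approve.

**Algorithm 2: Dimension-free test.** Estimate $\mathbb EY$ within $\varepsilon/(4L)$. Approve if the estimate is below $-\varepsilon/(2L)$, and abstain otherwise.

**Algorithm 3: Localized test.**

1. Estimate $\mathbb EY$ within $L^{-21}$. Abstain if the estimate exceeds $L^{-21}$.
2. Average $1_E(\xi)\xi$ over $dL^{12}$ Gaussian samples, and normalize the result to obtain $v$. Set $\theta=L^{-4}$.
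3. Set $\tau=\theta^2/L^4$. Draw $\lceil L^{14}/\theta^2\rceil$ copies of $U$, with empirical moments $\overline U$ and $\overline{U^2}$.
   - If $\overline{U^2}>2L^4\theta^2$ or $\overline U<-2\tau$, approve.
   - Otherwise, if $\overline U>2\tau$ or $\theta^2\le\varepsilon$, abstain.
4. Form $L$ independent block means, each from $dL^6$ copies of $W$. Among the balls centered at a block mean that contain more than half of the block means, take a smallest one. Call its center $\widehat W$.
5. Set $v\leftarrow(v+\widehat W)/|v+\widehat W|$ and $\theta\leftarrow\theta/2$. Return to step 3.

## B Proofs

### Proof of Proposition 2

Let $S=\{0\le s\le1/R\}$. The Mills bounds give $\gamma(S)\ge cq$. On $S$, we have $d\gamma\le C\varphi(R)\,d\nu$. By (2), for small $\eta$,
$$\gamma(S\setminus A)\le C\varphi(R)\beta\le C\sqrt\eta\,q\le\gamma(S)/2.$$
Both hits therefore lie in $S$ with probability at least $c$. Conditionally on this event, their joint density is at most $4$ relative to two independent draws from $\gamma(\cdot\mid S)$.

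For two such draws and an independent $\xi\sim\gamma$, consider the point $(z_1+z_2)/2+\xi/\sqrt2$. Its component orthogonal to $u$ is standard Gaussian. Its $s$-coordinate is independent of that component and has the form $\bar s+\mathcal N(0,1/2)$, where $\bar s=(s(z_1)+s(z_2))/2\in[0,1/R_0]$. The density of $\mathcal N(\bar s,1/2)$ is at most $\sqrt2e^{\bar s^2}\varphi$. Hence the law of this point is at most $C\nu$, and it lies in $A\triangle H$ with probability at most $C\beta$.

By Markov's inequality, with probability at least $c$ both hits lie in $S$ and
$$\gamma(E\triangle E_0)\le C\beta,\qquad E_0=\{\xi:\langle\xi,u\rangle\ge-\sqrt2\,\bar s\}.$$
We have $\int_{E_0}\xi\,d\gamma=\varphi(\sqrt2\bar s)u$, and $\varphi(\sqrt2\bar s)\ge c$. For any unit vector $a$, the Gaussian tail bound shows that the integral of $|\langle\xi,a\rangle|$ over a set of measure $t$ is at most $Ct\sqrt{\ln(e/t)}$. Thus, for small $\eta$,
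$$|b|\ge c,\qquad \big|b/|b|-u\big|\le C\beta\sqrt{\ln(e/\beta)}.$$
The bounds $\beta\le C\sqrt D$ and $\beta\le\min\{1,1/R\}$, both from (2), give (3). ∎

### Proof of Proposition 3

**Lemma 1.** *Let $E$ be measurable, $b=\int_E\xi\,d\gamma$, and $G\sim\gamma$. With $L^C$ membership queries, we can estimate $\langle b,G\rangle$ within $L^{-8}$, except with probability $2e^{-L}$ over $G$ and the queries.*

*Proof.* Write $T_aF(z)=\mathbb E_\xi F(az+\sqrt{1-a^2}\,\xi)$. This operator multiplies the Hermite component of degree $j$ by $a^j$. Decompose $1_E=\gamma(E)+\langle b,\cdot\rangle+F$, where $F$ has only degrees at least two and $\|F\|_2\le1$.

Hypercontractivity (Nelson, 1973) states that $\|T_tF\|_p\le\|F\|_2$ for $p\ge2$ and $0\le t\le(p-1)^{-1/2}$. With $a=L^{-10}$, it gives
$$\|T_aF\|_L\le\|T_{a\sqrt L}F\|_2\le a^2L.$$
By Markov's inequality, $|T_aF(G)|\le ea^2L$ except with probability $e^{-L}$. Estimate $T_a1_E(G)$ and $\gamma(E)$ within $a^2$ by sampling, with total failure probability $e^{-L}$. The difference of the estimates, divided by $a$, has error at most $eaL+2a\le L^{-8}$. ∎

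**Every classifier.** Lemma 1 gives the cost, and $|Y|\le CK$. Let $\mathbb E_0$ denote expectation when the signs are uniform and independent of everything else. Under this law $z\sim\gamma$. A change of measure gives
$$q+\varphi(R)\,\mathbb EY=\mathbb E_0\big[1_A(z)\min\{1,2K\Lambda e^{-R^2/2}\}\big]\le\gamma(A).\tag{5}$$

**A good pair.** Put $v=b/|b|$ and $w=(\langle g_i,v\rangle/\sqrt m)_{i\le m}$, so that $\langle z,v\rangle=\langle w,\chi\rangle$. Under uniform signs, the following hold together except with probability $e^{-L/2}$.

- Gaussian norm concentration gives $\big||w|-1\big|\le CL^{-3/2}$.
- Lemma 1 and $|b|\ge c$ then give $|\omega-w|\le CL^{-3/2}$.
- Hoeffding's inequality gives $R|\langle\omega-w,\chi\rangle|\le CR/L\le\ln2$.

Since $\prod_i\cosh(R\omega_i)\le e^{R^2/2}$, on this event $2\Lambda e^{-R^2/2}\ge e^{Rs_v(z)}$. By (5),
$$q+\varphi(R)\,\mathbb EY\ge\int_A\psi_{v,K}\,d\gamma-e^{-L/2}.\tag{6}$$

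It remains to compare $\psi_{v,K}$ with $\psi$. Let $X=R's-Rs_v$. If $\psi>\psi_{v,K}$, then $X>\ln(K/2)$. By (2), $\psi\,d\gamma\le C\varphi(R)\,d\nu$. Proposition 1 therefore gives
$$\int_A\psi_{v,K}\,d\gamma\ge q+\varphi(R)\big(D-C\nu\{X>\ln(K/2)\}\big).\tag{7}$$
Under $\nu$, the variable $X$ is Gaussian. With $\vartheta=|u-v|$, its mean and standard deviation satisfy
$$R\big(R-R'\langle u,v\rangle\big)\le RD+R^2\vartheta^2/2,\qquad |R'u-Rv|\le D+R\vartheta .$$

If $D\le L^{-20}$, then (3) gives $\vartheta\le CL^{-5}$. Both quantities are at most $L^{-2}$, so $C\nu\{X>\ln(K/2)\}\le e^{-L}$.

If $D>L^{-20}$, then (2) and (3) bound the mean by $C\ln L$ and the standard deviation by $C\sqrt{\ln L}$. For large $C_1$, we obtain $C\nu\{X>\ln(K/2)\}\le L^{-21}\le D/2$.

In both cases, (6) and (7) give $\mathbb EY\ge D/2-e^{-L/4}$. ∎

### Proof of Proposition 4

Let $d\mu=\psi_{v,4}\,d\gamma/\varphi(R)$ and $H_v=\{s_v\ge0\}$. In the coordinates $(t,z_\perp)$, the measure $\mu$ is the product of $\varpi(t)\,dt$ and a standard Gaussian. Hence
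$$\mathbb EU=\mu(A)-\mu(H_v)=\Delta-\Gamma_v,\qquad \mathbb EU^2=M\int_{A\triangle H_v}k(s_v)\,d\mu .$$
Since $\varpi(t)\le4e^{-t^2/2}$, we have $M\le C\ln(2/\theta)\le CL$. Thus $|U|\le CL$.

Now assume that the input is critical and (4) holds. Let
$$T=\{z:|\langle z,u\rangle|\le L/2,\ |\langle z,u-v\rangle|\le L\theta/2\}.$$
Then $\gamma(T^c)\le e^{-L}\varphi(R)$. On $T$,
$$|s-s_v|\le L\theta,\qquad |R's-Rs_v|\le DL+RL\theta\le\ln2 .$$
Consequently, $\psi\le\psi_{v,4}\le8\ell$ and $d\mu\le C\,d\nu$ on $T$. Proposition 1 gives $\mathbb EU\ge D-e^{-L}$.

**Second moment of $U$.** The band $|s_v|\le2L\theta$ contributes at most $CL^2\theta^2$ to the integral. On $T$ outside this band, $H$ and $H_v$ agree, and $k(s_v)\le C\min\{1,R'|s|\}$. This part contributes at most $CD$. The set $T^c$ contributes at most $2e^{-L}$. Therefore $\mathbb EU^2\le CL^3\theta^2\le L^4\theta^2$.

**Mean of $W$.** Since $\int_{H_v}z_\perp\,d\mu=0$,
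$$\mathbb EW=\int_Hz_\perp\,d\mu+\int(1_A-1_H)z_\perp\,d\mu.\tag{8}$$
Write $u=av+u_\perp$, where $u_\perp\perp v$. Then $|u_\perp|\le\theta$ and $0\le1-a\le\theta^2/2$. Put $t_0=R'/a-R$, so that $|t_0|\le D+R\theta^2\le\theta$. The set $H$ is $\{t\ge t_0-\langle z_\perp,u_\perp\rangle/a\}$. Gaussian integration by parts gives
$$\int_Hz_\perp\,d\mu=\frac{u_\perp}{a}\,\mathbb E\,\varpi\big(t_0-\langle z_\perp,u_\perp\rangle/a\big).$$
The function $\varpi$ is $L$-Lipschitz and $\varpi(0)=1$. This vector is therefore within $CL\theta^2$ of $u_\perp$.

For the second term of (8), the bounds (2) and (4) give
$$\mu(A\triangle H)\le C\beta+e^{-L}\le C\theta L^{-3/2}.$$
Project onto any unit vector in $v^\perp$, and split according to whether this Gaussian coordinate exceeds $L$ in absolute value. The second term then has norm at most
$$L\,\mu(A\triangle H)+Ce^{-L}\le C\theta L^{-1/2}.$$
Combining these estimates gives $|v+\mathbb EW-u|\le\theta/8$.

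**Second moment of $W$.** From $\mathbb Ee^{|z_\perp|^2/4}\le2^{d/2}$, we get $\mathbb E[|z_\perp|^2;\,|z_\perp|^2>dL]\le e^{-L/10}$. Hence
$$\mathbb E|W|^2\le dL\,\mathbb EU^2+CL^2e^{-L/10}\le2dL^5\theta^2.\qquad∎$$

### Proof of Theorem 1

**Cost.** There are at most $CL$ pairs. Algorithm 2 costs $L^C\varepsilon^{-2}$. Algorithm 3 has at most $L$ rounds, and each scale lies in the range of Proposition 4. It therefore costs $L^C(d+\varepsilon^{-1})$.

**Sampling errors.** Condition on the past in a round of Algorithm 3. Since $|U|\le CL$, the Chernoff and Bernstein inequalities give the following, except with probability $e^{-L}$.

- If $\mathbb EU^2\le L^4\theta^2$, then $\overline{U^2}\le2L^4\theta^2$.
- If $\mathbb EU^2>4L^4\theta^2$, then $\overline{U^2}>2L^4\theta^2$.
- If $\mathbb EU^2\le4L^4\theta^2$, then $|\overline U-\mathbb EU|\le\tau$.

The last statement is the most demanding. It needs $CL(L^4\theta^2/\tau^2+L/\tau)\le L^{14}/\theta^2$ samples. In particular, for every classifier,
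$$\overline{U^2}\le2L^4\theta^2\quad\Longrightarrow\quad|\overline U-\mathbb EU|\le\tau.\tag{9}$$
We exclude these failures, the failures in estimating $\mathbb EY$, and the two kinds of vector estimation failure below. Their total probability is at most $CL^2e^{-L}\le\alpha/2$.

**Approval.** Suppose $\rho_y(x)\ge R+\varepsilon$. By the Chernoff bound, step 1 of Algorithm 1 abstains with probability at most $\alpha/2$. For every pair and direction, (1) gives $\mathbb EY,\mathbb EU\le-\varepsilon/L$. Algorithm 2 therefore approves.

Algorithm 3 does not abstain in step 1. By (9), it never abstains because of $\overline U>2\tau$. If it reaches $\theta^2\le\varepsilon$, then $3\tau<\varepsilon/L$, so one of the two approval conditions holds.

**Soundness.** Suppose the input is vulnerable. If it is not critical, step 1 of Algorithm 1 abstains with probability at least $1-\alpha$.

If it is critical, then $\gamma(A)\ge q$, so there are at least $qn/2$ hits except with probability $\alpha/4$. Given their number, the hits are independent draws from $\gamma(\cdot\mid A)$. For a large constant in $n$, Proposition 2 then gives a good pair except with a further probability $\alpha/4$. It suffices to show that the test abstains on this pair. For Algorithm 2, this follows from $\mathbb EY\ge-e^{-L/4}$.

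Suppose Algorithm 3 passes step 1. Proposition 3 gives $D/2\le2L^{-21}+e^{-L/4}$, so $D\le L^{-20}$. Every unit projection of $1_E(\xi)\xi-b$ is sub-Gaussian with an absolute constant. A union bound over a net shows that the average in step 2 has error at most $C\sqrt{(d+L)/(dL^{12})}$, except with probability $e^{-L}$. Together with (3), this establishes (4) at $\theta=L^{-4}$.

Assume (4) in some round. Proposition 4 and our sampling events rule out both approval conditions. If the test continues, then $\mathbb EU\le3\tau$, so
$$D\le4\tau\le(\theta/2)^2/L^3.$$
By Chebyshev's inequality, each block mean is within $\theta/24$ of $\mathbb EW$ with probability at least $0.99$. Except with probability $e^{-L}$, this holds for more than half of them. The selected ball then has radius at most $\theta/12$ and contains one of these means. Hence $|\widehat W-\mathbb EW|\le\theta/8$ and $|v+\widehat W-u|\le\theta/4$. Normalization at most doubles this error, so (4) holds at $\theta/2$.

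By induction the test never approves, and so it abstains. ∎

### Proof of Theorem 2

Set $\varepsilon=\alpha/(2\kappa)$ and $t_*=\max\{\varepsilon,d^{-1/2}\}$. Run all subroutines with total failure probability at most $\alpha^4$, so that $L\le C\ln(1/\alpha)$. Choose $y$ by a plurality of $CL$ votes. Outside the failure event, $y=g(x)$ whenever $\rho(x)>R$.

**Filtering by votes.** Process the values $t=2^jt_*\le\min\{1,R/2\}$, with $j\ge0$, in decreasing order. At level $t$, estimate $\gamma(A)$ within $ct$ using $CL/t^2$ votes. Approve if the estimate is below $q-ct$, and abstain if it is above $q+ct$. These decisions imply $\rho_y(x)>R$ and $\rho_y(x)<R$, respectively.

For small $c$, an undecided input has $|\rho_y(x)-R|\le t$. In that case $\rho_y(x)>0$, so $\rho_y(x)=\rho(x)$. By regularity, level $t$ is reached with probability at most $Ct$. The filter thus costs $CL/t_*$ on average, and it leaves a fraction at most $Ct_*$ undecided. Run RefC on those inputs. If $d\ge\varepsilon^{-2}$, this adds $L^C/\varepsilon$ to the average cost.

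**An early exit.** If $d<\varepsilon^{-2}$, insert one check before step 4 of Algorithm 3. Estimate $\Gamma_v$ from $\lceil L^2/\tau\rceil$ Gaussian samples, and abstain if the estimate exceeds $6\tau$. Its integrand lies in $[0,C]$, because $R$ is fixed. By the Chernoff bound, except with probability $e^{-L}$, abstaining implies $\Gamma_v>3\tau$ and continuing implies $\Gamma_v\le12\tau$.

At this point, (9) gives $|\Delta-\Gamma_v|\le3\tau$. The check therefore abstains only if $\Delta>0$, which preserves both guarantees. Continuing implies $|\Delta|\le15\tau$, and hence $|\rho(x)-R|\le\theta^2$.

Since $\theta^2>\varepsilon$, regularity bounds the probability of entering the next round by $\kappa\theta^2$. Step 3 and the new check thus cost $L^C$ on average, summed over all pairs and rounds. All other steps cost $dL^C$ per undecided input, which adds $Ct_*dL^C\le L^C\sqrt d$.

Every execution costs at most $L^C\varepsilon^{-2}$, so the failure event adds at most $L^C$ to the average.

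**Guarantees.** The probability of a missed certificate is at most $\kappa\varepsilon+\alpha^4\le\alpha$. If $|\tilde x-x|\le R$ and $y\ne g(x)$, then $p_y(x)\le1/2$, so $(\tilde x,y)$ is vulnerable. It is approved with probability at most $\alpha^4$. ∎

### Proof of Theorem 3

**Lemma 2.** *Let $A=\{z:\langle Z,z\rangle\ge\lambda\sqrt d\}$, where $Z\sim\gamma$. Its boundary has a uniformly random normal and an independent distance $\lambda\Xi$ from the origin, where $\Xi=\sqrt d/|Z|$. Suppose $C/\sqrt d\le h\le1/8$. Then $|\Xi-1|\le h/4$ with probability at least $0.99$. For any two values of $\lambda$ in $[R(1-2h),R(1+2h)]$, the transcripts of $N$ adaptive queries have total variation distance at most $Ch\sqrt N$.*

*Proof.* The claims about the boundary follow from rotation invariance and Gaussian norm concentration. For the last claim, reveal the exact value $\langle Z,z\rangle/\lambda$ at each query. By Gram–Schmidt, these answers can be simulated from $N$ independent $\mathcal N(0,\lambda^{-2})$ variables without knowing $\lambda$. The two laws of these variables have divergence at most $CNh^2$. Apply Pinsker's inequality. ∎

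Clearly $N\ge1$, which covers the cases below in which the claimed bound is a constant.

**Unknown direction.** Take $h=C(\varepsilon/R+d^{-1/2})$, and suppose $h\le1/8$. Apply Lemma 2 with $\lambda=R(1\pm h)$. With probability at least $0.99$, the smaller value gives a vulnerable input and the larger gives $\rho_y(x)\ge R+\varepsilon$. The approval probabilities differ by at least $0.48$. Thus $N\ge c/h^2\ge c\min\{d,\varepsilon^{-2}\}$.

**Missing mass.** The halfspace $A_0=\{z_1\ge R\}$ is vulnerable. The Mills bounds give $\Phi(-R-\varepsilon)\ge q(1-(R+2)\varepsilon)$. Let $J=\lfloor1/((R+2)\varepsilon)\rfloor$, and suppose $J\ge1$. Divide $A_0$ into $J$ parts of equal Gaussian measure, and remove one uniformly at random. The result has $\rho_y(x)\ge R+\varepsilon$.

With the same coins, the runs on these two sets differ with probability at most $N/J$. Hence $N\ge J/2\ge c/(R\varepsilon)$. Together with the previous bound, this proves the first claim.

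**Finding a hit.** Let $h=1/(2+2R^2)$ and $t=R(1-h)$. Then $t\ge R_0/2$ and $\Phi(-t)\le Cq$. For $G\sim\gamma$, consider the cone
$$A_G=\{z\ne0:\langle G,z\rangle\ge t|z|\}.$$
Suppose $|G|\ge(1-h/4)\sqrt d$, and put $u=G/|G|$. Since $(1-h/4)^2\ge(1-h)(1+h/4)$, the point $Ru+Z$ lies in $A_G$ whenever
$$\langle Z,u\rangle\ge-Rh/4\qquad\text{and}\qquad|Ru+Z|\le(1+h/4)\sqrt d .$$
The first event has probability at least $1/2+c/R$. For $d\ge CR^5\ln(1/\alpha)$, Gaussian concentration shows that the second fails with probability at most $e^{-cdh^2}\le\min\{\alpha,c/R\}$. The same bound applies to the assumption on $|G|$. Thus $A_G$ is vulnerable with probability at least $1-\alpha$.

On $A=\varnothing$, the certifier approves with probability at least $3/4$. Fix coins for which it does so, and consider its queries on $\varnothing$. Šidák's inequality (1967) states that a centered Gaussian vector satisfies $\Pr[\max_i|X_i|<t]\ge\prod_i\Pr[|X_i|<t]$. These queries therefore all miss $A_G$ with probability at least
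$$(1-2\Phi(-t))^N\ge e^{-CqN}.$$
In that case the certifier also approves on $A_G$. Hence $\frac34e^{-CqN}\le2\alpha$, which proves the second claim. ∎

### Proof of Theorem 4

**A random instance.** Take $J$ disjoint balls of very large radius, with centers $x_j$. For each ball, independently draw a uniform direction $u_j$, a distance $r_j$ uniform on $[R/2,3R/2]$, and a fair coin. On this ball, set
$$f(z)=1\{\langle z-x_j,u_j\rangle\ge r_j\}.$$
Set $f=0$ elsewhere. The clean point of the ball is $x_j$ on heads and $x_j+Ru_j$ on tails. Let $\mathcal D$ be uniform on the clean points.

For sufficiently large balls, the signed smoothing radii at these points differ from those of the full halfspaces by an arbitrarily small amount. Heads then give radius approximately $r_j$, and tails give approximately $|R-r_j|\le R/2$. By uniform convergence of empirical distribution functions, for large $J$ the instance is $\kappa$-regular with probability at least $1-\alpha$.

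Choose $J$ also so large that calibration samples or queries at most half of the balls. Condition on the test ball being untouched. Its direction, distance and coin retain their prior law, independently of the calibration and the other balls. On input $x_j$, the certifier is therefore a randomized query algorithm for a fresh halfspace.

Given $r_j=r$, let $a(r)$ be the probability that it approves label $0$. Let $e_N(r)$ be the probability that it uses more than $N$ passes. Suppose its cost is at most $n_*$ on all regular instances.

On tails, the adversary can move the clean point to $x_j$. If $r_j<R$, approving $0$ there is a false approval. On heads with $r_j>R$, not approving $0$ is a missed certificate. Both statements hold outside an arbitrarily short interval around $R$. Averaging over the instance, and applying Markov's inequality to the cost, gives
$$\int_{R/2}^Ra(r)\,dr\le C\alpha,\qquad\int_R^{3R/2}\big(1-a(r)+e_N(r)\big)\,dr\le C\Big(\alpha+\frac{n_*}N\Big).\tag{10}$$

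**Two close priors.** Let $h=C_2(\alpha+d^{-1/2})$ for a large constant $C_2$, and first suppose $h\le1/8$. Draw $V$ uniformly from $[h,2h]$. Consider the two priors of Lemma 2 with $\lambda=R(1\pm V)$. On the event $|\Xi-1|\le h/4$, the distance has density at most $C/h$. It lies in $[R/2,R)$ for the minus prior and in $(R,3R/2]$ for the plus prior.

Let $B$ be the event that the certifier approves $0$ using at most $N$ passes. By (10),
$$\Pr\nolimits_-[B]\le0.02,\qquad\Pr\nolimits_+[B]\ge0.98-\frac{Cn_*}{hN}.$$
For $N=c/h^2$, Lemma 2 bounds the difference by $0.1$. Therefore
$$n_*\ge c/h\ge c\min\{1/\alpha,\sqrt d\}.$$

If $h>1/8$ and $\alpha_0$ is small, then $d$ is bounded, and it suffices to show $n_*\ge c$. The probability of approving without any pass does not depend on $r$. The claim follows from (10) with $N=1/2$.

Finally, suppose the certifier only counts votes. Take $h=C_2\alpha$ and the distances $R(1\pm V)$. A vote has divergence at most $Ch^2$ between these two cases, so the same argument gives $n_*\ge c/\alpha$. ∎

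## C Related Works

**Randomized smoothing.** The radius $\sigma\Phi^{-1}(p)$ and its extremal halfspace are due to Cohen et al. (2019). Horváth et al. (2022) and Voráček (2024) reduce the cost through early stopping. These procedures count votes, so the corresponding column of Table 1 applies to them. The $1/\alpha$ branch of Theorem 2 uses the same adaptive sampling principle, which is also standard in nested simulation (Giles and Haji-Ali, 2019). The $\sqrt d$ branch requires RefC.

**Certificates beyond the class probability.** The closest conceptual predecessors are Levine et al. (2020) and Mohapatra et al. (2020). They observe that evidence against the extremal halfspace enlarges the certificate. They obtain this evidence from additional statistics, which are themselves estimated by Monte Carlo. We combine their observation with the complementary fact that proximity to a halfspace reduces variance, and this changes the worst-case rate.

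**Marginal certificates.** Zargarbashi et al. (2025, 2026) obtain single-sample marginal guarantees by applying smoothing to a conformal risk. Park et al. (2026) calibrate a learned surrogate for the radius. Our marginal objective follows the false-approval guarantee of Zargarbashi et al. (2026), with an added requirement on missed certificates.

**Learning and testing halfspaces.** Sampling near a current hyperplane follows the localization method of Awasthi et al. (2017). Diakonikolas et al. (2024) learn biased halfspaces by finding a rare example and querying near it, which gives an additive cost in the inverse bias and the dimension. Accessing a gradient only through inner products appears in De et al. (2019). The relation between variance and deficit in Proposition 4 is analogous to the margin condition of Mammen and Tsybakov (1999). Importance sampling, control variates and the median of means are classical. A Gaussian argument for the probability of missing a rare set, similar to the last part of Theorem 3, appears in *The Dimension-Free Query Complexity of Exact Gaussian Tilting* (arXiv:2612.35381). Our contribution is to show that vulnerability itself supplies the halfspace structure these tools need, so that they yield near-optimal certificates for arbitrary classifiers.
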